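# An exact self-consistent theory for rotator networks with fixed dense connectivity: quasirandomness, common noise, and Dale's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-consistent theories of rotator networks average over a random connectivity and treat the recurrent input as Gaussian or nearly so. We determine for which individual coupling matrices the Gaussian description is exact. We consider $N\to\infty$ rotators on a fixed time interval, with independent uniform initial phases, a trigonometric polynomial as coupling function, and weights of order $N^{-1/2}$ in the sense of moments. We prove that, given the external drive, the inputs of typical units become independent Gaussian processes with a self-consistent covariance if and only if the matrix is quasirandom, i.e., has operator norm $o(\sqrt N)$. Under common noise, the covariance solves a closed random wave equation. Dense networks obeying Dale's law are never quasirandom, and without noise their inputs are non-Gaussian. For networks of finitely many populations without reciprocal correlations, we derive the exact non-Gaussian theory under nondegenerate common noise. With intrinsic noise and no self-coupling, the common noise can be sent to zero, and the input statistics of an arbitrary dense network depend only on three coarse-grained quantities: weight, squared weight, and reciprocity.

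> A neural circuit has one wiring diagram, whereas theories of its fluctuations describe an ensemble. For rotator networks, we show that the ensemble is unnecessary. A single number, which measures how much input different units share, decides whether the Gaussian theory applies. If the units are either excitatory or inhibitory and densely connected, it does not apply, because the network generates a common input of its own. External common noise then provides the way to a solution: the two kinds of common input can be merged into one signal, whose distribution we calculate.

## I. Introduction

Dynamical mean-field theory replaces the recurrent input in a large random network by a self-consistent Gaussian noise [1]. For the rotator network of van Meegen and Lindner [2], the self-consistency condition is one ordinary differential equation. Ranft and Lindner [3] found that common noise destroys Gaussianity, and approximated the deviations by a cumulant expansion. They also reported non-Gaussian fluctuations in preliminary simulations with Dale's law and asked for a theory of that case. Their later theory of excitatory and inhibitory populations [4] retains the Gaussian assumption. These works raise a general question: for which connectivities is the network noise Gaussian, and what describes it otherwise?

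Rigorous results at coupling scale $N^{-1/2}$ mostly concern random matrices with independent entries [5, 6]. A recent theorem of Touboul [7] covers noisy rate networks, averaged over independent sub-Gaussian couplings. For iterative algorithms, tree expansions [8] have been extended to semi-random matrices [9, 10]. Closest to our work, Gorini, Jones, Kunisky and Pesenti [11] treat a fixed number of polynomial iterations on certain deterministic symmetric matrices of bounded norm. Quasirandomness in the sense of Chung, Graham and Wilson [12] is known to justify mean-field limits at the weaker scale $1/N$, see e.g. [13]. Without rigorous proofs, self-generated collective fluctuations have been described by Hayakawa and Fukai [14], and effects of connectivity motifs by Sherf et al. [15].

Our results are specific to rotators, but they apply to arbitrary deterministic matrices with weights of order $N^{-1/2}$. We need neither symmetry nor a bounded norm, and the criterion we obtain is necessary as well as sufficient. The initial phases supply the required randomness, much as random signs do in Ref. [9].

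Section II states the model and assumptions. Section III treats quasirandom connectivity and gives the exact theory of common noise. Section IV shows that quasirandomness is necessary and solves population models with Dale's law. Section V considers general connectivity with intrinsic noise, and Sec. VI summarizes. The longer calculations are in the appendices.

## II. Model and previous results

On a fixed interval $[0,T]$, we consider

$$d\theta_m=\xi_m\,dt+du_m+\sqrt{2D}\,dB_m,\qquad \xi_m=\sum_{n=1}^N K_{mn}f(\theta_n).\tag{1}$$

The coupling function $f(\theta)=\sum_{0<|l|\le b}A_le^{il\theta}$ is real and nonzero. A constant term could be absorbed into the drives $u_m$, which are continuous functions with $u_m(0)=0$. The initial phases are independent and uniform. The $B_m$ are standard Brownian motions, independent of each other and of the initial phases.

The main example is that of *Brownian drives*,

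$$u_m(t)=\omega_mt+\eta^{\alpha(m)}(t).\tag{2}$$

Here $\alpha(m)\in\{1,\dots,P\}$ is the population of unit $m$, the number $P$ is fixed, and $\eta$ is an independent Brownian motion in $\mathbb R^P$ with covariance $\Sigma t$. Ref. [3] has $P=1$ and $\Sigma=2D_{\rm c}$.

Suppose that the $K_{mn}$ are independent centered Gaussians of variance $K_0^2/N$, that the frequencies have characteristic function $\Phi$, and that $D_{\rm c}=0$. Refs. [2, 3] then give the autocorrelation of $\xi_m$ as $\ddot\Lambda$, where

$$\ddot\Lambda(\tau)=K_0^2\sum_l|A_l|^2\Phi(l\tau)e^{-l^2[D\tau+\Lambda(\tau)]},\qquad\Lambda(0)=\dot\Lambda(0)=0.\tag{3}$$

In this paper $K=K^{(N)}$ is deterministic and is never averaged over. We use three definitions.

- A sequence of vectors $v\in\mathbb R^N$ is *tame* if $\sup_NN^{-1}\sum_n|v_n|^q<\infty$ for every $q\ge1$.
- $K$ is *admissible* if the diagonal and the rows of $\sqrt NK$ are tame, uniformly in the row.
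- $K$ is *quasirandom* if its operator norm satisfies $\|K\|=o(\sqrt N)$.

For admissible $K$, one has $\|K\|^4\le\sum_{m,m'}(KK^{\mathsf T})_{mm'}^2\le cN\|K\|^2$. Quasirandomness therefore means that the input $(KK^{\mathsf T})_{mm'}$ shared by a typical pair of units tends to zero. Examples are Gaussian matrices, symmetric or not (almost surely), and normalized Hadamard and Paley matrices.

Throughout, $c$ denotes constants independent of $N$, and $\circ$ is the entrywise product. We write $\mathrm{Av}_{\mathbf m}$ for the average over $\mathbf m=(m_1,\dots,m_p)\in\{1,\dots,N\}^p$, with $p$ fixed. Test functions $a_r(t)$ are fixed, real, bounded and measurable. Time integrals without limits run over $[0,T]$.

The following bounds are proved in Appendix A.

**Lemma 1.** *(a) For any finite network and given $u,B$, the density $\rho_t$ of $\theta(t)$ relative to the uniform distribution satisfies $\|\rho_t\|_2\le\exp(T^2\|f'\|_\infty^2\sum_nK_{nn}^2)$.*

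*(b) Let $K$ be admissible, let the drives be Brownian with tame $\omega$, and let $\sqrt Nw$ be tame. Then $Z=\sum_nw_nf(\theta_n)$ has bounded moments of all orders, and $\mathbb E|Z(t)-Z(s)|^2\le c|t-s|$. If $D=0$ and $\Sigma=0$, then $\dot Z$ and $\ddot Z$ also have bounded moments.*

## III. Rotator network with quasirandom connectivity

### A. Derivation of the self-consistent equations

We keep the drive fixed and seek correlation functions of two times. The equations are

$$\begin{aligned}
g_{n,l}(s,t)&=|A_l|^2\exp\big\{il[u_n(t)-u_n(s)]-l^2[D|t-s|+\Lambda_n(s,t)]\big\},\\
C_m(s,t)&=\sum_{n,l}K_{mn}^2\,g_{n,l}(s,t),\\
\Lambda_m(s,t)&=\frac12\int_s^t\!\!\int_s^tC_m(s',t')\,ds'dt'.
\end{aligned}\tag{4}$$

They can be solved by iteration from $\Lambda=0$. At each step, $\sum_lg_{n,l}$ is the covariance of $f(\theta)$ for a rotator with uniform initial phase and independent Gaussian input. Hence $C_m$ is a covariance and $\Lambda_m\ge0$.

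Let $d_j(\tau)$ be the largest change of any $\Lambda_m(s,t)$ with $|t-s|\le\tau$ in step $j$. Then $d_{j+1}(\tau)\le c\int_0^\tau d_j$, so the iteration converges uniformly. The same estimate gives uniqueness among continuous solutions. The solution is causal: its value at $(s,t)$ involves the drives only between $s$ and $t$.

**Theorem 1.** *Let $K$ be admissible and quasirandom, and let $D\ge0$. Then, uniformly in the drives $u$,*

$$\mathrm{Av}_{\mathbf m}\,\mathbb E\left|\mathbb E\Big[e^{i\sum_r\int a_r\xi_{m_r}dt}\,\Big|\,B\Big]-\prod_{r=1}^pe^{-\frac12\iint a_r(s)a_r(t)C_{m_r}(s,t)\,ds\,dt}\right|\longrightarrow0.\tag{5}$$

Thus typical units receive independent Gaussian inputs, which are also independent of the intrinsic noise. Random drives such as (2) are covered by conditioning. No retarded self-interaction appears, even for symmetric $K$.

To prove the theorem, we consider a general readout $w(t)\in\mathbb R^N$, measurable in $t$ and with $\sqrt Nw(t)$ tame uniformly in $t$. Its characteristic functional and the Gaussian candidate for it are

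$$\Psi[w]=\mathbb E\Big[e^{i\int\sum_nw_n(t)f(\theta_n(t))dt}\,\Big|\,B\Big],\tag{6}$$

$$\begin{aligned}\Psi_{\rm G}[w]=\exp\Big\{&i\iint_{s<t}\sum_{n,l}w_n(t)K_{nn}\,il\,g_{n,l}(s,t)\,ds\,dt\\&-\frac12\iint\sum_{n,l}w_n(s)w_n(t)g_{n,l}(s,t)\,ds\,dt\Big\}.\end{aligned}\tag{7}$$

**Proposition 1.** *Let $K$ be admissible and quasirandom. Then $\mathbb E|\Psi[w]-\Psi_{\rm G}[w]|\to0$ uniformly in $u$, in each of the following senses:*

*(a) uniformly over all $w$ with given tameness bounds, provided that $\|K\circ K^{\mathsf T}\|\to0$;*

*(b) on average over $\mathbf m$, for $w_n(t)=\sum_ra_r(t)K_{m_rn}$, with no further condition.*

The proof is given in Appendix B. It expands the dynamics in Fourier modes and shows that only tree-shaped terms survive. These are the terms of a feedforward network, to which the central limit theorem applies.

*Proof of Theorem 1.* Apply part (b). The exponent of (7) differs from the one in (5) by time integrals of two kinds of terms:

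- $(Kv)_{m_r}$, where $v$ has bounded Euclidean norm;
- $(KGK^{\mathsf T})_{m_rm_{r'}}$ with $r\ne r'$, where $G$ is diagonal and bounded.

Both have mean square over $\mathbf m$ at most $c\|K\|^2/N$. For the second kind, use $\|KGK^{\mathsf T}\|_F^2\le c\|K\|^2\|K\|_F^2$ and $\|K\|_F^2\le cN$, where $\|\cdot\|_F$ is the Frobenius norm. Both exponents have nonpositive real part, so (5) follows. ∎

Taking $p=1,2$ and $a_r=\pm\mathbf 1_{[s,t]}$, and using the independence of the $B_m$, we also obtain the correlation of the pointers $x_m=e^{i\theta_m}$ in a single trial:

$$\frac1N\sum_m\Big[x_m^*(s)x_m(t)-e^{i[u_m(t)-u_m(s)]-D|t-s|-\Lambda_m(s,t)}\Big]\to0\quad\text{in mean square}.\tag{8}$$

### B. Common noise turns the network noise into a Gaussian mixture

Let $P=1$ and $\omega_m=\omega_0$, and let the squared row norms of $K$ tend uniformly to $K_0^2$. This includes the networks simulated in Ref. [3]. By Gronwall's inequality, all $\Lambda_m$ approach the solution of the wave equation

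$$-\partial_s\partial_t\Lambda=K_0^2\sum_l|A_l|^2e^{il[\omega_0(t-s)+\eta(t)-\eta(s)]-l^2[D|t-s|+\Lambda]},\tag{9}$$

with $\Lambda=\partial_t\Lambda=0$ on $s=t$. For $D_{\rm c}=0$, this reduces to Eq. (3). For $D_{\rm c}>0$, the covariance $-\partial_s\partial_t\Lambda$ depends on the realization of the common noise.

The total integrated input $y=\theta_m(\tau)-\theta_m(0)-\omega_0\tau$ of a typical unit therefore satisfies

$$\mathbb Ee^{iky}\to\mathbb E\exp\big\{ik\eta(\tau)-k^2[D\tau+\Lambda(0,\tau)]\big\}.\tag{10}$$

This determines all cumulants of the limit. For instance, $\kappa_3=6\,\mathbb E[\eta(\tau)\Lambda(0,\tau)]$. The approximation for $\kappa_3$ in Ref. [3] is recovered when $\Lambda$ on the right side of (9) is replaced by its mean.

## IV. Rotator network with shared recurrent input

### A. Quasirandomness is necessary, and Dale's law violates it

**Theorem 2.** *Let $K$ be admissible, and let the drives be Brownian with tame $\omega$.*

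*(i) If (5), averaged over $\eta$, holds for $p=2$ and all $a_1,a_2$, then $K$ is quasirandom.*

*(ii) Let $D=0$ and $\Sigma=0$. Suppose that $\sum_mK_{mn}^2\ge c_0>0$ for all $n$, and that $\|K\|\ge c_1\sqrt N$ with $c_1>0$. Then, for some $\delta>0$, the fourth cumulants of $Y_m=\int_\delta^{2\delta}\xi_mdt-\int_0^\delta\xi_mdt$ satisfy*

$$\liminf_{N\to\infty}\frac1N\sum_m\kappa_4(Y_m)>0.\tag{11}$$

*(iii) If no column of $K$ contains both signs (Dale's law), the column bound in (ii) implies the norm bound.*

All moments of $Y_m$ are bounded. Hence (11) implies that a positive fraction of the units receive input that stays non-Gaussian as $N\to\infty$.

*Proof.* Let $\sigma^2$ and $\sigma'^2$ be the means of $f^2$ and $f'^2$ on the circle, and let $K_m$ be row $m$.

(i) Take $a_1=\pm a_2=\delta^{-1}\mathbf 1_{[0,\delta]}$. The product in (5) is the same for both signs. By Lemma 1(b), replacing the time averages by the values at $t=0$ costs $c\sqrt\delta$. The initial phases are independent, so Lyapunov's central limit theorem gives

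$$\mathbb Ee^{i[\xi_m(0)\pm\xi_{m'}(0)]}=e^{-\sigma^2|K_m\pm K_{m'}|^2/2}+o(1),$$

uniformly in $m,m'$. The two exponentials differ by at least a positive constant times $|(KK^{\mathsf T})_{mm'}|$. Letting $N\to\infty$ and then $\delta\to0$ shows that these bounded overlaps tend to zero on average. Hence $\|K\|^4=o(N^2)$.

(ii) We have

$$\dot\xi_m=\sum_nK_{mn}f'(\theta_n)\Big[\omega_n+\sum_{n'}K_{nn'}f(\theta_{n'})\Big].$$

By Appendix A, the moments of $\dot\xi_m(0)$ come, up to $o(1)$, from terms in which every site occurs exactly twice. Since $ff'$ has mean zero, we may therefore replace $f(\theta_n)$ and $f'(\theta_n)$ by independent centered Gaussians $z_n$ and $z_n'$ with variances $\sigma^2$ and $\sigma'^2$.

Given $z$, the resulting variable is centered Gaussian with variance $\sigma'^2U_m$, where $U_m=\sum_nK_{mn}^2[\omega_n+(Kz)_n]^2$. The linear and quadratic parts of $U_m$ are uncorrelated, so

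$$\kappa_4(\dot\xi_m(0))+o(1)=3\sigma'^4\operatorname{Var}U_m\ge6\sigma^4\sigma'^4\big\|K^{\mathsf T}\operatorname{diag}(K_m\circ K_m)K\big\|_F^2.$$

The average over $m$ of the last matrix dominates $(c_0/N)K^{\mathsf T}K$ as a quadratic form. By Jensen's inequality, the average cumulant is thus at least $6\sigma^4\sigma'^4c_0^2c_1^4-o(1)$. Finally, Lemma 1(b) gives $\delta^{-2}Y_m=\dot\xi_m(0)+O(\delta)$ in $L^4$, uniformly in $m$ and $N$. A small fixed $\delta$ yields (11).

(iii) Multiply $K$ by the all-ones vector on the left and by the vector of column signs on the right. With Hölder's inequality,

$$N\|K\|\ge\sum_{m,n}|K_{mn}|\ge\frac{(\sum_{m,n}K_{mn}^2)^{3/2}}{(\sum_{m,n}K_{mn}^4)^{1/2}}\ge\frac{(c_0N)^{3/2}}c.\qquad∎$$

This proves the observation of Ref. [3] for every such noiseless network. It also shows that, for a single coupling function and fixed connection probability, the Gaussian assumption of Ref. [4] remains an approximation as $N\to\infty$.

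### B. Exact theory for excitatory and inhibitory populations

We now consider

$$K_{mn}=\mu_n^{\alpha(m)}+J_{mn},\tag{12}$$

where each $\sqrt N\mu^\alpha$ is tame, and $J$ is admissible and quasirandom with $\|J\circ J^{\mathsf T}\|\to0$. The last condition excludes reciprocal correlations. These assumptions hold almost surely when connections are drawn independently, with probabilities and strengths of order $N^{-1/2}$ determined by the two populations. In that case $\mu$ is the mean weight, $\|J\|=O(1)$, and $\|J\circ J^{\mathsf T}\|=O(N^{-1/2})$.

The input splits into a shared and a private part, $\xi_m=Z^{\alpha(m)}+\zeta_m$. We merge the shared part with the common noise:

$$Z^\alpha=\sum_n\mu_n^\alpha f(\theta_n),\qquad\zeta_m=\sum_nJ_{mn}f(\theta_n),\qquad\phi(t)=\eta(t)+\int_0^tZ\,ds.\tag{13}$$

The system is then a quasirandom network driven by $\phi$. We cannot simply condition on $\phi$, because it depends on the network. However, common noise allows us to remove this dependence by a change of measure whose cost stays bounded in $N$. This leads to the following *effective process*.

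1. Draw $\phi$ as a Brownian motion with covariance $\Sigma t$, and draw $B$ independently. Solve (4) with $J$ in place of $K$ and with $u_n=\omega_nt+\phi^{\alpha(n)}$.
2. Given $\phi$ and $B$, draw independent Gaussian processes $Z,\zeta_1,\dots,\zeta_N$. Each $\zeta_m$ is centered with covariance $C_m$. The mean and covariance of $Z$ are
$$\bar Z^\alpha(t)=\sum_{n,l}\mu_n^\alpha J_{nn}\,il\int_0^tg_{n,l}(s,t)\,ds,\qquad C_Z^{\alpha\beta}(s,t)=\sum_{n,l}\mu_n^\alpha\mu_n^\beta g_{n,l}(s,t).\tag{14}$$
3. Weight each realization by the Itô exponential
$$\mathcal E=\exp\Big(\int Z\cdot\Sigma^{-1}d\phi-\frac12\int Z\cdot\Sigma^{-1}Z\,dt\Big).\tag{15}$$

**Theorem 3.** *Assume (12), and let the drives be Brownian with tame $\omega$ and positive definite $\Sigma$. Let $D\ge0$. Then steps 1–3 define a probability measure, with expectation $\tilde{\mathbb E}$. For $X_{\mathbf m}=\exp\big(i\int[a_0\cdot Z+\sum_{r=1}^pa_r\zeta_{m_r}]dt\big)$, where $a_0$ takes values in $\mathbb R^P$,*

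$$\mathrm{Av}_{\mathbf m}\sup_{|F|\le1}\Big|\mathbb E[F(\phi,B)X_{\mathbf m}]-\tilde{\mathbb E}[F(\phi,B)X_{\mathbf m}]\Big|\longrightarrow0.\tag{16}$$

*In particular, the true and effective laws of $\phi$ approach each other in total variation.*

*Proof.* Let $\mathbb Q$ be the law of the network with matrix $J$, driven by $\omega_nt+\phi^{\alpha(n)}$ with Brownian $\phi$. At fixed $N$, the process $Z$ is bounded. By Girsanov's theorem [16], $\mathcal E\mathbb Q$ is therefore the law of the original network. Lemma 1(b), applied to $K$, gives

$$\mathbb E_{\mathbb Q}[\mathcal E\ln\mathcal E]=\frac12\mathbb E\int Z\cdot\Sigma^{-1}Z\,dt\le c,\qquad\text{so that}\quad\mathbb E_{\mathbb Q}(\mathcal E-R)_+\le\frac c{\ln R}\quad(R>1).\tag{17}$$

Let $\tilde{\mathbb Q}$ be the law after steps 1 and 2. By causality, the conditional law of $Z$ up to time $t$ involves $\phi$ only up to $t$. Hence $\phi$ is a Brownian motion in the joint filtration of $(\phi,Z)$, and (15) is well defined. Moreover, $Z(t)$ is conditionally Gaussian with bounded mean and variance. Novikov's condition thus holds on short intervals, which implies $\mathbb E_{\tilde{\mathbb Q}}\mathcal E=1$ [16, Corollary 3.5.14].

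We first compare $\mathbb Q$ and $\tilde{\mathbb Q}$ without weights. Apply Proposition 1(a) to $J$, given $\phi$, with $w_n=a_0\cdot\mu_n+\sum_ra_rJ_{m_rn}$. The means of the $\zeta_{m_r}$, their cross-covariances, and their covariances with $Z$ are of the two kinds estimated in the proof of Theorem 1. The remaining terms are those of step 2. Hence (16) holds for the pair $\mathbb Q,\tilde{\mathbb Q}$.

Next we insert the weight $\min(\mathcal E,R)$. On a grid of mesh $\delta$, let $Z^\delta$ be the average of $Z$ over the preceding grid interval, and zero on the first interval. Under both laws,

$$\mathbb E\int|Z-Z^\delta|^2dt\le c\delta.$$

For $\mathbb Q$, this follows from Lemma 1(b). For $\tilde{\mathbb Q}$, it follows from (14) and the elementary bounds

$$|A_l|^2-\operatorname{Re}g_{n,l}(s,t)\le c\,(|u_n(t)-u_n(s)|^2+|t-s|),$$

$$|g_{n,l}(s',t)-g_{n,l}(s',s)|\le c\,(|u_n(t)-u_n(s)|+|t-s|).$$

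By Itô's isometry, replacing $Z$ by $Z^\delta$ changes $\min(\mathcal E,R)$ by at most $cR\sqrt\delta$ in $L^1$.

The discretized weight is a fixed bounded continuous function of finitely many increments of $\phi$ and averages of $Z$. These variables are tight. The weight can therefore be approximated by a trigonometric polynomial in them, in $L^1$ under both laws and uniformly in $N$. Each monomial can be absorbed into $F$ and $a_0$. Thus (16) holds for the two laws weighted by $\min(\mathcal E,R)$.

The choice $FX_{\mathbf m}=1$, together with the normalization of both weights, gives $\mathbb E_{\tilde{\mathbb Q}}(\mathcal E-R)_+\le c/\ln R+o(1)$. Letting $R\to\infty$ completes the proof. ∎

For $P=1$, Theorem 3 applies to the common noise of Ref. [3], with excitatory and inhibitory units distinguished by the sign of $\mu_n$. Note that $J_{nn}=-\mu_n^{\alpha(n)}$ in a network without self-connections. The missing diagonal then contributes to (14) at order one.

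## V. Rotator network with arbitrary connectivity and intrinsic noise

Intrinsic noise damps Fourier modes that involve many units. This makes it possible to compare general matrices, without a decomposition such as (12).

**Theorem 4.** *Let $D>0$, and let $K$ and $K'$ be admissible with zero diagonals.*

*(i) Suppose that*

$$\|K-K'\|=o(\sqrt N),\qquad\|K\circ K-K'\circ K'\|\to0,\qquad\|K\circ K^{\mathsf T}-K'\circ K'^{\mathsf T}\|\to0.\tag{18}$$

*Then the inputs $\xi,\xi'$ of the two networks satisfy, uniformly in their shared drives $u$,*

$$\mathrm{Av}_{\mathbf m}\Big|\mathbb Ee^{i\sum_r\int a_r\xi_{m_r}dt}-\mathbb Ee^{i\sum_r\int a_r\xi'_{m_r}dt}\Big|\to0.\tag{19}$$

*(ii) For Brownian drives, the fully averaged functional $\mathbb E\Psi[w]$ is Lipschitz in $\Sigma\succeq0$, uniformly in $N$ and in readouts with given tameness bounds.*

The proof is in Appendix C. Conditions (18) say that the arrays $\sqrt NK_{mn}$, $NK_{mn}^2$ and $NK_{mn}K_{nm}$ agree with their primed versions after coarse-graining, as in the theory of graph limits [17]. No other feature of the wiring affects the inputs of typical units.

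Part (ii) removes the nondegeneracy assumption of Theorem 3 for networks with $D>0$ and zero diagonal. For any $\Sigma\succeq0$, including $\Sigma=0$, construct the effective process with $\Sigma+\varepsilon I$. Since $\mathbb EX_{\mathbf m}$ is of the form $\mathbb E\Psi[w]$,

$$\limsup_{N\to\infty}\mathrm{Av}_{\mathbf m}\big|\mathbb E_\Sigma X_{\mathbf m}-\tilde{\mathbb E}_{\Sigma+\varepsilon I}X_{\mathbf m}\big|\le c\varepsilon.\tag{20}$$

## VI. Summary & outlook

Among admissible matrices, quasirandomness is exactly the condition under which typical units receive independent, conditionally Gaussian inputs. The non-Gaussian statistics caused by common noise then come from the dependence of the covariance on that noise, as given by Eq. (9). Dale's law in a dense network violates the condition. For population models, the same self-consistent equations still apply once the common drive is given the law defined by Eqs. (14) and (15).

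Our results hold on fixed time intervals and give no rate of convergence in $N$. They do not cover sparse networks. For networks that have neither noise nor quasirandom connectivity, we have proved non-Gaussianity under a lower bound on the column norms, but have not identified the limit. An explicit effective process for shared input combined with reciprocal correlations also remains to be found.

## Appendix A: Proof of Lemma 1

(a) The vector field has divergence $\Gamma(\theta)=\sum_nK_{nn}f'(\theta_n)$. Liouville's formula, Jensen's inequality and the Cauchy–Schwarz inequality give, as in Cruzeiro's argument [18],

$$\|\rho_t\|_2^2=\mathbb Ee^{-\int_0^t\Gamma(\theta(s))ds}\le\frac1t\int_0^t\mathbb Ee^{-t\Gamma(\theta(s))}ds\le\|e^{-t\Gamma}\|_2\sup_{s\le T}\|\rho_s\|_2.$$

Hoeffding's lemma bounds $\|e^{-t\Gamma}\|_2$ by the stated constant. Take the supremum over $t$, which is finite for a finite network.

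(b) Consider $Z$, its Itô drift, and its coefficients with respect to $\eta$. Without noise, consider also $\dot Z$ and $\ddot Z$. Each is a finite combination of multiple sums in which every summation index $n$ comes with one mean-zero factor $f^{(j)}(\theta_n)$ and one weight, $w_n$ or $K_{n'n}$. There may also be factors $\omega_n$.

Expand an integer moment under the uniform distribution. A term vanishes unless each of its sites occurs at least twice. By tameness and Hölder's inequality, the terms with $e$ weights and $v$ distinct sites total $O(N^{v-e/2})$. Thus the moments are bounded, and terms in which some site occurs more than twice total $O(N^{-1/2})$.

Part (a) transfers the bounds to time $t$. The quadratic variation due to $B$ has rate at most $2D\|f'\|_\infty^2\sum_nw_n^2$. Itô's formula now gives the increment bound. ∎

## Appendix B: Detailed calculation of the characteristic functional

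We prove Proposition 1, taking $D=0$ until the last subsection. All estimates are uniform in $u$.

### 1. The backward equation

In the variables $\vartheta=\theta-u$, define

$$V_th=\sum_nf(\vartheta_n+u_n(t))\Big(iw_n(t)+\sum_mK_{mn}\partial_m\Big)h.$$

Norms and scalar products of functions refer to $L^2$ of the uniform distribution. Let $h_t$ be a trigonometric polynomial of bounded degree, Lipschitz in $t$, with $h_T=1$. Differentiating $e^{i\int_0^t\sum_nw_nf(\theta_n)ds}h_t(\vartheta(t))$ and using Lemma 1(a) gives

$$|\Psi-\langle1,h_0\rangle|\le c\int\|(\partial_t+V_t)h_t\|\,dt.\tag{B1}$$

On the Fourier modes $\chi_k=e^{ik\cdot\vartheta}$,

$$V_t\chi_k=i\sum_{n,l}A_le^{ilu_n(t)}\Big(w_n(t)+\sum_mk_mK_{mn}\Big)\chi_{k+l\mathbf e_n}.\tag{B2}$$

### 2. Reduction to forests

Call $k_n$ the *charge* of site $n$. Each term of (B2) changes the charge of one site $n$ by $l\ne0$. We represent it by an arrow from $n$ to a target. The target is either the readout $\star$, with weight $w_n$, or a currently charged site $m$, with weight $K_{mn}$. The case $m=n$ is a loop. A *history* is a sequence of arrows starting from $k=0$.

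The scalar product

$$S=\langle V_{s_1'}\cdots V_{s_{j'}'}1,\;V_{s_1}\cdots V_{s_j}1\rangle\tag{B3}$$

is a sum over pairs of histories with equal final charges. Forgetting the names of the sites leaves finitely many *diagrams*, each with $e=j+j'$ arrows and some number $v$ of vertices other than $\star$. The value of a diagram is a constant times a sum over assignments of distinct sites to its vertices. The summand is the product of the arrow weights and of one factor of modulus one per vertex.

Every vertex emits an arrow, since targets must be charged. It then emits at least two, since the final charges agree. Hence $e\ge2v$. By Hölder's inequality, the value is $O(N^{v-e/2})$. Only *leading* diagrams, in which every vertex emits exactly two arrows, survive. For these we may drop the requirement of distinct sites, at a cost $O(N^{-1/2})$ by the Cauchy–Schwarz inequality.

**Lemma 2.** *In a leading diagram:*

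*(i) Two distinct vertices are joined by no arrow, a single arrow, two parallel arrows, or two opposite arrows.*

*(ii) If some pair is joined by opposite arrows and no pair by a single arrow, then some vertex sends exactly one arrow to $\star$.*

*Proof.* (i) Suppose that both arrows of $x$ point to $y$, and that there is an arrow $y\to x$. In the history containing the latter, $x$ was charged earlier by an arrow $x\to y$, and $y$ was charged earlier still. So $y\to x$ is the second arrow of $y$. It returns the charge of $y$ to zero, and $y$ is never charged in the other history. Since $x$ is still charged at that moment, its second arrow comes later or lies in the other history. In neither case can it point to $y$.

(ii) Choose a history containing an arrow of an opposite pair. Among all vertices belonging to opposite pairs, let $x$ be the first to be charged in this history. Its first arrow there is not a loop. By the choice of $x$, it does not belong to an opposite pair. It is not part of a parallel pair either, since the other arrow of $x$ belongs to an opposite pair. Single arrows are excluded, so it points to $\star$. ∎

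We use the standard counting argument for graph limits [17]. Consider an average over independent uniform labels of a product of factors. Suppose that $G_{xy}$ is the only factor depending on both labels $x$ and $y$, and that the other factors have bounded moments. Averaging first over $x$ and $y$ produces a bilinear form in $G$. Hölder's inequality then gives

$$|\text{average}|\le c\|G\|/N.\tag{B4}$$

With $G=\sqrt NK$, this eliminates every leading diagram in which two vertices are joined by a single arrow. In case (a), the choice $G=NK\circ K^{\mathsf T}$ also eliminates opposite pairs.

In case (b), take a remaining diagram with an opposite pair. Expand each $w_n$ as $\sum_ra_rK_{m_rn}$, and average the squared modulus of the value over $\mathbf m$. The result is a finite sum of averages over two copies of the diagram, which share the labels $m_1,\dots,m_p$. By Lemma 2(ii), some vertex is joined to some $m_r$ by exactly one factor $\sqrt NK$. Thus (B4) eliminates this diagram as well.

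In the diagrams that are left, each vertex does one of three things:

- it sends both arrows to one other vertex, its parent;
- it sends both arrows to $\star$;
- it sends one arrow to $\star$ and has one loop.

A parent is charged before its child, so these diagrams are forests. Let $S_{\rm F}$ be their total value, with unrestricted labels. We have shown that

$$S=S_{\rm F}+o(1),\tag{B5}$$

uniformly in the time arguments. In case (b), the modulus of the error is averaged over $\mathbf m$.

We now bound $S_{\rm F}$ for $j=j'$, where $v=j$. Let $\gamma$ bound the Euclidean norms of $w(t)$, of the rows of $K$, and of its diagonal. Summing over labels from the leaves inward costs at most $\gamma^2$ per vertex. Every charge in a leading diagram has modulus at most $b$, so each arrow carries a further factor of at most $b\max_l|A_l|$.

To count the forests, list their $2j$ arrows in order. An arrow from a new vertex has at most $2b$ harmonics and $j$ targets. A second arrow has at most $j$ sources and two targets, and its harmonic is determined. There are thus at most $[(2b+2)j]^{2j}$ forests, and

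$$|S_{\rm F}|\le(c_*j)^{2j},\tag{B6}$$

where $c_*\ge1$ depends only on $f$ and $\gamma$.

### 3. Summation over a finite time interval

Bound (B6) controls the expansion for short times. We continue it step by step, as in Nelson's method of analytic vectors [19].

Divide $[0,T]$ into intervals of length $\delta<1/(\mathrm ec_*)$, numbered backward from $T$. On the $i$th interval $[t_0,t_1]$, put

$$h_t=\sum_{j<\nu_i}\int_{t<s_1<\dots<s_j<t_1}V_{s_1}\cdots V_{s_j}h_{t_1}\,ds,\qquad h_T=1.$$

Then $(\partial_t+V_t)h_t$ equals $V_t$ applied to the last term of this sum. The function $h_{t_1}$ is a superposition, of total mass at most $\mathrm e^T$, of products of at most $\nu'=\nu_1+\dots+\nu_{i-1}$ operators applied to $1$. By (B5) and (B6), this interval contributes to (B1) at most

$$c\,\mathrm e^T\frac{\delta^{\nu_i}}{\nu_i!}[c_*(\nu_i+\nu')]^{\nu_i+\nu'}+o(1).$$

For fixed $\nu'$, the first term tends to zero as $\nu_i\to\infty$. Given $\varepsilon>0$, we can therefore choose $\nu_1,\nu_2,\dots$ successively, independently of $N$, so that

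$$|\Psi-\mathcal P|\le\varepsilon+o(1).\tag{B7}$$

Here $\mathcal P$ is obtained from $\langle1,h_0\rangle$ by replacing each $S$ by $S_{\rm F}$.

### 4. Identification by a feedforward network

Fix $N$, $K$, $u$ and $w$. We build an auxiliary network of depth $H$. Its top layer contains $M$ units of each type $n\in\{1,\dots,N\}$, with readout weight $w_n/\sqrt M$ and self-coupling $K_{nn}/\sqrt M$. Every unit of type $m$ above the bottom layer has its own $M$ children of each type $n$, which project to it with weight $K_{mn}/\sqrt M$. There are no other connections. Units of type $n$ have drive $u_n$, and all initial phases are independent and uniform.

In this network, the first arrow of a vertex identifies it as a top unit or as a child of an earlier vertex. A diagram therefore has at most $(NM)^v$ assignments of nonzero weight, and its value is $O(M^{v-e/2})$. Leading diagrams of nonzero value are automatically forests. For $H\ge v$, their values converge as $M\to\infty$ to the unrestricted forest values above.

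The constant in (B1) is also unchanged, because the sum of squared self-couplings is the same. The derivation of (B7) thus gives

$$\limsup_{M\to\infty}|\Psi^{H,M}-\mathcal P|\le\varepsilon\quad\text{for all sufficiently large }H.\tag{B8}$$

We can compute $\Psi^{H,M}$ directly in the limit. The children of a unit are independent. Their outputs are bounded and centered, because each initial phase is uniform and independent of that child's input. By the central limit theorem and induction from the bottom layer, the integrated inputs become Gaussian as $M\to\infty$. Their covariances are given by the successive iterates of (4).

For a top unit, let $\theta^0$ be its phase with the self-coupling removed. Then

$$\theta(t)-\theta^0(t)=M^{-1/2}K_{nn}\int_0^tf(\theta^0(s))\,ds+O(M^{-1}).$$

Consequently,

$$\sqrt M\,\mathbb Ef(\theta(t))=K_{nn}\int_0^t\mathbb E[f'(\theta^0(t))f(\theta^0(s))]\,ds+O(M^{-1/2}).$$

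The integrand converges to $\sum_lil\,g_{n,l}(s,t)$, evaluated at the corresponding iterate. A last application of the central limit theorem, to the independent top units, gives

$$\lim_{H\to\infty}\lim_{M\to\infty}\Psi^{H,M}=\Psi_{\rm G}.$$

Together with (B7) and (B8), this yields $|\Psi-\Psi_{\rm G}|\le2\varepsilon+o(1)$, which proves the proposition for $D=0$.

### 5. Intrinsic noise

Apply the result just proved to the drives $u_n+\sqrt{2D}B_n$. Denote the corresponding solution of (4) by $\hat g,\hat\Lambda$. Let $\beta_n$ be weights with $\sum_n|\beta_n|\le c$ and $\sum_n\beta_n^2\le c/N$. Independence of the $B_n$ and nonnegativity of $\Lambda,\hat\Lambda$ give, at each $(s,t)$,

$$\Big\|\sum_n\beta_n(\hat g_{n,l}-g_{n,l})\Big\|_{L^2(B)}\le cN^{-1/2}+c\max_n\|\hat\Lambda_n-\Lambda_n\|_{L^2(B)}.$$

With $\beta_n=K_{mn}^2$, Gronwall's inequality in $|t-s|$ bounds the maximum by $cN^{-1/2}$. The choices $\beta_n=w_n(s)w_n(t)$ and $\beta_n=w_n(t)K_{nn}$ then allow us to replace $\hat g$ by $g$ in (7). ∎

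## Appendix C: Proof of Theorem 4

Since the diagonal vanishes, the uniform distribution is invariant and $V_t$ is skew-symmetric. By Itô's formula, (B1) holds for $\mathbb E\Psi$ with $V_t$ replaced by $D\Delta+V_t$, where $\Delta$ is the Laplacian. Let $\Pi_R$ project onto the modes with $|k|_1\le R$.

### 1. Growth of the coupling operator

We claim that

$$\|V_t\Pi_R\|\le c(1+R)^{3/2}.\tag{C1}$$

Put $\beta(k)=w(t)+K^{\mathsf T}k$. Then $|\beta(k)|\le\gamma(1+|k|_1)$, and $\beta_n(k)$ does not depend on $k_n$. For a fixed harmonic $l$, the coefficient of $\chi_{k'}$ in $V_th$ is bounded by

$$|A_l|\sum_n|\beta_n(k')|\,|\hat h(k'-l\mathbf e_n)|.$$

Let $h=\Pi_Rh$, and split this sum according to whether $k_n'$ vanishes.

There are at most $R+b$ terms with $k'_n\ne0$. By the Cauchy–Schwarz inequality, their contribution has squared norm at most $c(R+b)\sum_k|\beta(k)|^2|\hat h(k)|^2$.

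The terms with $k'_n=0$ contribute at most $c\sum_{k'}|\beta(k')|^2\sum_{n:k_n'=0}|\hat h(k'-l\mathbf e_n)|^2$. Each $\hat h(k)$ occurs here at most $R$ times, because $k_n=-l\ne0$. Both contributions are at most $c(1+R)^3\|h\|^2$, which proves (C1).

### 2. Truncation uniformly in $N$

The following estimate is of the type used for the graded sector condition [20]. Let $h_t=\Pi_Rh_t$ solve

$$(\partial_t+D\Delta+\Pi_RV_t)h_t=0,\qquad h_T=1.$$

Write $h^{(j)}$ for the component with $|k|_1=j$, and set $\mathcal H=\sum_j(1+j)^4\|h^{(j)}\|^2$. By skew-symmetry, the coupling contributes to $-\dot{\mathcal H}$ the amount

$$\sum_{|j-j'|\le b}[(1+j)^4-(1+j')^4]\operatorname{Re}\langle h^{(j)},V_th^{(j')}\rangle.$$

Using (C1) and $|k|_2^2\ge|k|_1$, we find

$$-\dot{\mathcal H}\le\sum_j(1+j)^4\big[c(1+j)^{1/2}-2Dj\big]\|h^{(j)}\|^2\le c\,\mathcal H.$$

Hence $\mathcal H\le c$, uniformly in $R$ and $N$. The residual $(1-\Pi_R)V_th_t$ involves only components with $j>R-b$, so its norm is at most $cR^{3/2}R^{-2}$. Therefore

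$$|\mathbb E\Psi-\langle1,h_0\rangle|\le cR^{-1/2}.\tag{C2}$$

### 3. Comparison of two networks

Fix $R$, take $w_n=\sum_ra_rK_{m_rn}$, and expand $\langle1,h_0\rangle$ in powers of $\Pi_RV_t\Pi_R$ around the heat semigroup. By (C1), the series converges uniformly in $N$. Each term is a time integral of a finite sum of the diagrams of Appendix B. The projections and heat factors only multiply a diagram by a number that is independent of its labels. Again only leading diagrams matter.

Expand the readout weights and regard $m_1,\dots,m_p$ as further vertices. By Lemma 2(i), every adjacent pair carries one of the three kernels

$$\sqrt NK,\qquad NK\circ K,\qquad NK\circ K^{\mathsf T}.$$

Let $S_{\mathbf m}$ and $S'_{\mathbf m}$ be the values of such a diagram for $K$ and $K'$. Each of the four terms of $\mathrm{Av}_{\mathbf m}|S_{\mathbf m}-S'_{\mathbf m}|^2$ is an average over two copies of the diagram that share the vertices $m_r$. Replace the primed kernels by unprimed ones, one at a time. By (B4) and (18), each replacement costs $o(1)$. The four terms therefore cancel in the limit. Letting $R\to\infty$ in (C2) proves (i).

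For (ii), work in the original variables $\theta$, so that $u=0$ in $V_t$. The drives then add to $D\Delta$ the Fourier multiplier

$$ik\cdot\omega-\tfrac12q\cdot\Sigma q,\qquad q^\alpha=\sum_{m:\alpha(m)=\alpha}k_m.$$

Its real part is nonpositive, so the bounds $\mathcal H\le c$ and (C2) persist. Now use the function $h_t$ constructed for $\Sigma$ in the network with covariance $\Sigma'$. Since $|q|\le|k|_1$, the additional residual is at most $\frac12\|\Sigma-\Sigma'\|\mathcal H^{1/2}$. The two functionals thus differ by at most $c\|\Sigma-\Sigma'\|+cR^{-1/2}$, and $R$ is arbitrary. ∎
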